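# More Data or More Parameters? An Exact Asymmetry in a Dynamical Model of Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

In the random feature model of Bordelon, Atanasov and Pehlevan, model size $N$ and dataset size $P$ enter the mean dynamics symmetrically and share a scaling exponent. We ask whether the two are interchangeable: given two numbers, should the larger count the samples or the parameters? If the target weights grow in magnitude down the kernel spectrum, more samples is strictly better. If they shrink and the labels are noiseless, more parameters is strictly better. This holds for the expected test loss at all finite $N\ne P$ and at every positive training time. It covers gradient flow, full-batch descent with any fixed schedule or momentum, and ridge regression. For power laws the preference reverses exactly where the task exponent equals the spectral exponent. The proof combines an exact formula for the effect of exchanging $N$ and $P$ with a correlation inequality for Wishart eigenvectors.

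## 1. Introduction

A main use of scaling laws is to divide a budget between a model and its data (Kaplan et al., 2020; Hoffmann et al., 2022). Bordelon, Atanasov and Pehlevan (2024), henceforth BAP, study a solvable model in which training time $t$, model size $N$ and dataset size $P$ vary together. Three observations about this model motivate our question.

**The Mean Dynamics Cannot Tell Width from Data.** Exchanging $N$ and $P$ exchanges the response functions $\mathcal R_1$ and $\mathcal R_3$ of BAP. Their transfer functions depend only on the product $\mathcal R_1\mathcal R_3$, so the bias is unchanged. The model and data exponents they derive are also equal.

**For an Isotropic Teacher, Neither Can the Test Loss.** When all teacher weights have the same variance and labels are noiseless, the loss is symmetric in $N$ and $P$ (Maloney et al., 2022; Zhang, 2024).

**Measured Teachers Are Far from Isotropic.** The exponents that BAP fit on CIFAR-5M correspond to squared teacher weights growing like $k^{0.85}$ in the mode index $k$.

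For such a teacher, are a thousand parameters with a million samples better than a million parameters with a thousand samples? Equal exponents cannot decide this. One might expect the answer to depend on the sizes, the stopping time and the optimizer. We prove that it depends on none of them. Our results are the following.

1. We derive an exact finite-size formula for $\mathcal L(N,P)-\mathcal L(P,N)$, valid for every spectral training rule.
2. We prove a correlation inequality for the Harish-Chandra–Itzykson–Zuber (HCIZ) measure on the orthogonal group. For monotone targets it fixes the sign of every term in that formula.
3. We deduce that rough targets prefer data and smooth targets prefer parameters. Label noise can only shift the comparison toward data.
4. The same criterion determines on which side of $N=P$ a compute-optimal full-batch design lies. It also decides between ensembling and bagging.

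### 1.1 Related Works

A duality between features and samples appears in Bahri et al. (2021) and Maloney et al. (2022). The closest work is Zhang (2024), who establishes it at large sizes for every ridge parameter and an isotropic teacher, and notes that label noise breaks it. The transposition argument behind our Equation (3) is this duality. Chen et al. (2023) give a related worst-case duality between approximation and estimation. Our subject is the direction in which a structured teacher breaks the symmetry.

For general teachers, large-size approximations of the loss are known for ridge regression (Simon et al., 2023; Defilippis et al., 2024) and for gradient dynamics (BAP; Atanasov et al., 2025). The comparison can be evaluated approximately from them, as we do in Section 5. An approximation cannot settle its sign when the difference is below the approximation error, as happens at small sizes, for $N$ near $P$, or near the transition. We have not found the criterion stated in these works.

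Our integration by parts formulas are of Stein–Haff type (Haff, 1979). The correlation inequality uses the Dyson eigenvector flow conditioned on its eigenvalue path, following Bourgade and Yau (2017). Proving positive correlations with an order-preserving diffusion is a classical strategy (Herbst and Pitt, 1991).

## 2. Setup of the Model

We use the Gaussian model of BAP in the normalization of their Appendix G. The integers $M\ge2$ and $N,P\ge1$ are arbitrary.

**Teacher Model.** Base features are $\psi\sim\mathcal N(0,\Lambda)$, where $\Lambda=\mathrm{diag}(\lambda_k)$ and $\lambda_1>\dots>\lambda_M>0$. Labels are $y=w^\star\cdot\psi+\sigma\epsilon$, with $\epsilon$ independent, centered and of unit variance. We write
$$Q=\mathrm{diag}(q_k),\qquad q_k=(w_k^\star)^2 .$$
A target is *rough* if $q_k$ is nondecreasing and nonconstant. It is *smooth* if $q_k$ is nonincreasing and nonconstant. For a random teacher, read $q_k=\mathbb E(w^\star_k)^2$ throughout.

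**Student Model.** The student is $f=\theta\cdot A\psi$, where $A\in\mathbb R^{N\times M}$ has independent standard Gaussian entries.

**Training.** The $P$ training inputs are the rows of $\Phi\Lambda^{1/2}$, where $\Phi\in\mathbb R^{P\times M}$ is standard Gaussian and independent of $A$. The design matrix is $D=\Phi\Lambda^{1/2}A^\top$. A *spectral rule* maps the label vector $y$ to
$$\theta=D^\top h(DD^\top)\,y, \tag{1}$$
where $h:[0,\infty)\to\mathbb R$ is continuous, polynomially bounded and not identically zero.

The gradient flow of BAP at time $t>0$, started from zero, has $h(x)=(1-e^{-tx/NP})/x$. Ridge regression with penalty $\rho>0$ has $h(x)=(x+NP\rho)^{-1}$. Full-batch descent from zero, with any fixed schedule of learning rates, momentum and weight decay, has a polynomial $h$. In all these cases $h$ depends on the sizes only through $NP$.

We fix $h$ and write $\mathcal L(N,P)$ for the expected test loss with $N$ parameters and $P$ samples.

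## 3. An Exact Formula for the Asymmetry

Take $\sigma=0$ in this section. Define
$$K=\Lambda^{1/2}A^\top A\Lambda^{1/2},\qquad Z=\Phi^\top h(\Phi K\Phi^\top)\Phi,\qquad T=KZ .$$
Here $K/N$ is the finite-width kernel, and $T$ maps the target function to the learned function in an orthonormal basis. The test loss is $\|\Gamma w^\star\|^2$, where
$$\Gamma=(I-T)\Lambda^{1/2}=\Lambda^{1/2}-\Lambda^{1/2}A^\top D^\top h(DD^\top)\,\Phi\Lambda^{1/2}. \tag{2}$$

Flipping the sign of the same column of $A$ and $\Phi$ preserves $D$ and conjugates $\Gamma$ by a sign matrix. Hence $\mathbb E\,\Gamma$ and $\mathbb E\,\Gamma^\top\Gamma$ are diagonal. Exchanging $A$ with $\Phi$ transposes both $D$ and $\Gamma$. Therefore
$$\mathcal L(N,P)=\sum_{j,k}q_k\,\mathbb E\Gamma_{jk}^2,\qquad \mathcal L(P,N)=\sum_{j,k}q_j\,\mathbb E\Gamma_{jk}^2 , \tag{3}$$
with both expectations taken in the $(N,P)$ model.

Let $\kappa_1\ge\dots\ge\kappa_M\ge0$ be the eigenvalues of $K$. Choose $U$ uniformly among the orthogonal matrices with $U^\top KU=\mathrm{diag}(\kappa)$. For any $M\times M$ matrix $F$, put $\tilde F=U^\top FU$.

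**Proposition 1.** *For every target, every spectral rule and all $N,P$,*
$$\mathcal L(N,P)-\mathcal L(P,N)=(P-N)\sum_{i<l}\mathbb E\Big[(\tilde T_{il}-\tilde T_{li})^2\;\tilde Q_{il}\,\tilde\Lambda_{il}\Big]. \tag{4}$$

The proof is in Appendix A. The optimizer and the training time enter (4) only through a square, which measures the failure of $T$ to be self-adjoint. Given $\kappa$, this square is independent of $\tilde Q_{il}\tilde\Lambda_{il}$, and $U$ follows an HCIZ law. The next result, proved in Appendix B, supplies the sign.

**Proposition 2.** *Let $x_1\ge\dots\ge x_M$ and $\kappa\in\mathbb R^M$. Let $U\in O(M)$ have density proportional to $\exp\big(\frac12\sum_{k,i}x_k\kappa_iU_{ki}^2\big)$ with respect to Haar measure. If $F$ and $G$ are diagonal with nonincreasing entries, then*
$$\mathbb E\big[(U^\top FU)_{il}\,(U^\top GU)_{il}\big]\ge0\qquad\text{for all } i\ne l .$$

## 4. Results

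**The Target Decides Between Data and Parameters.** Appendix C combines the two propositions into our main result.

**Theorem.** *Let $N<P$ and fix any spectral rule. There are numbers $J_1,\dots,J_{M-1}>0$ and $J_M\ge0$, independent of $w^\star$ and $\sigma$, such that*
$$\mathcal L(N,P)-\mathcal L(P,N)=\sum_{m=1}^{M-1}(q_m-q_{m+1})\,J_m-\sigma^2J_M . \tag{5}$$
*In particular:*

- *For a rough target and any $\sigma$, we have $\mathcal L(N,P)<\mathcal L(P,N)$.*
- *For a smooth target and $\sigma=0$, we have $\mathcal L(N,P)>\mathcal L(P,N)$.*

In either case the two gradient flow learning curves start at the same value and never meet again at a finite time. The weak inequalities survive tuning the stopping time, ridge or schedule separately for each design. They also pass to any limit, such as $M\to\infty$ or $t\to\infty$, in which the losses converge.

**Width and Data Move Error in Opposite Directions.** The quantity $\mathbb E\Gamma_{kj}^2$ is the error that a unit teacher weight on mode $j$ creates in mode $k$. The coefficients in (5) are
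$$J_m=\sum_{j\le m<k}\mathbb E\big[\Gamma_{kj}^2-\Gamma_{jk}^2\big],\qquad m<M. \tag{6}$$
So $J_m$ is the net flow of error across a cut in the spectrum. When parameters are the scarcer resource, the net flow across every cut runs from large eigenvalues to small ones. When samples are scarcer, it runs the other way.

**Power Laws Have a Sharp Transition at $a=b$.** Take $\lambda_k=k^{-b}$ and $\lambda_kq_k=k^{-a}$, in the notation of BAP. Then $q_k=k^{b-a}$, so for noiseless labels
$$\operatorname{sign}\big[\mathcal L(N,P)-\mathcal L(P,N)\big]=\operatorname{sign}\big[(P-N)(a-b)\big]. \tag{7}$$
At the transition, the target has the spectrum of a draw from the kernel's own Gaussian process. This differs from the threshold $a=b+1$ for membership in the kernel's Hilbert space.

**Compute-Optimal Designs Lie on a Fixed Side of the Diagonal.** Running $t$ full-batch steps on the design matrix costs $C\propto NPt$, which is symmetric in $N$ and $P$. Any design on the wrong side of $N=P$ is strictly improved by exchanging its sizes. Hence, at every budget, each optimal design has $P\ge N$ if $a<b$. If $a>b$ and $\sigma=0$, each optimal design has $N\ge P$. The same holds for any symmetric cost.

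**The Same Criterion Decides Between Ensembling and Bagging.** Following BAP, average the predictors trained on all pairs from $E$ independent projections and $B$ independent datasets, and call the loss $\mathcal L_{E,B}$. For $N=P$ and $\sigma=0$, Appendix D shows that
$$\mathcal L_{E,B}-\mathcal L_{B,E}=\frac{B-E}{EB}\sum_{j<k}(\lambda_j-\lambda_k)(q_j-q_k)\,\mathbb E\bar T_{jk}^2,\qquad \bar T=\mathbb E[T\mid A]. \tag{8}$$
For rough targets the larger count should go to datasets. For smooth targets it should go to initializations.

## 5. Size of the Effect on Realistic Spectra

The theorem gives a sign. To gauge the magnitude we use the known mean-field formulas for $t\to\infty$ and $\sigma=0$ (BAP, Appendix C; Simon et al., 2023). This calculation is only an illustration, and no proof relies on it.

For $N<P$, let $H_k=(1+r\lambda_k)^{-1}$, with $r$ fixed by $\sum_k(1-H_k)=N$. Put $S_n=\sum_k\lambda_kq_kH_k^n$ and $\gamma=\frac1N\sum_k(1-H_k)^2$. The formulas are
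$$\mathcal L(N,P)\simeq\frac{S_1}{1-N/P},\qquad \mathcal L(P,N)\simeq\frac{S_2}{1-\gamma}+\frac{N S_1}{P-N}.$$
For power laws with $b>1$ and $1<a<b+1$, sending $M\to\infty$ and then $N\to\infty$ gives $1-\gamma\to1/b$ and $S_2/S_1\to1-(a-1)/b$. Thus
$$\frac{\mathcal L(P,N)}{\mathcal L(N,P)}\simeq1+(b-a)\Big(1-\frac NP\Big),$$
in agreement with (7).

For the CIFAR-5M exponents $(a,b)\approx(1.15,2.0)$ of BAP and $P\gg N$, the ratio is about $1.85$. The loss decays with exponent $0.15$, so a data-limited model would need roughly $1.85^{1/0.15}\approx60$ samples for each parameter of an equally accurate width-limited model.

### 5.1 The Role of Gaussianity

Equation (3) holds whenever $A$ and $\Phi$ have independent entries from a common symmetric law. The theorem does not extend to all such laws, so it cannot follow from the duality alone.

Take $\Lambda=\mathrm{diag}(2,1)$, $N=1$, $P=2$, and entries uniform on $\{\pm1,\pm2\}$. With $\Phi_k$ denoting the columns of $\Phi$,
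$$\|D\|^2=2A_1^2\|\Phi_1\|^2+A_2^2\|\Phi_2\|^2+2\sqrt2\,A_1A_2\,\Phi_1\!\cdot\Phi_2 .$$
Let $h(36)=1$, and let $h$ vanish at the other possible values of $\|D\|^2$. The event $\|D\|^2=36$ has positive probability and forces $\Phi_1\cdot\Phi_2=0$. It then forces $(A_1^2\|\Phi_1\|^2,A_2^2\|\Phi_2\|^2)=(2,32)$, because the other solution $(8,20)$ is incompatible with orthogonality. On this event $\Gamma_{21}^2=64$ and $\Gamma_{12}^2=512$, so $J_1<0$.

## 6. Conclusion

In the Gaussian random feature model, a parameter and a sample have the same effect on the mean dynamics but different effects on the loss. For monotone targets, the direction of monotonicity decides which should be more plentiful, at every size and training time. The result places the optimal ratio $P/N$ on one side of one without determining its value. It does not cover one-pass SGD, rules that are nonlinear in the labels, or feature learning.

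## Appendix A. Derivation of the Exact Formula

Write $X=A\Lambda^{1/2}$ and $W=\Phi^\top\Phi$, so that $K=X^\top X$ and $D=\Phi X^\top$. The pair $(X,\Phi)$ has density proportional to $\exp(-\frac12\operatorname{tr}\Lambda^{-1}K-\frac12\operatorname{tr}W)$. All integrands below are polynomially bounded, which justifies differentiating under the integral.

For diagonal matrices $F,G$, define
$$\mathcal S(F,G)=\mathbb E\operatorname{tr}(F\Lambda^{-1}TGT^\top).$$
Substitute $\Gamma=(I-T)\Lambda^{1/2}$ into (3). The terms constant or linear in $T$ cancel in the difference, leaving
$$\Delta:=\mathcal L(N,P)-\mathcal L(P,N)=\mathcal S(\Lambda,\Lambda Q)-\mathcal S(\Lambda Q,\Lambda). \tag{A.1}$$

### A.1 Conditioning on the Finite-Width Spectrum

If $X$ were standard Gaussian, $U$ would be Haar distributed and independent of $\kappa$. This includes the case $N<M$, because $U$ is chosen uniformly among eigenbases. Relative to that law, the true law of $X$ has density proportional to $\exp(-\frac12\operatorname{tr}(\Lambda^{-1}-I)K)$. So, given $\kappa$, the density of $U$ with respect to Haar measure is proportional to
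$$\exp\Big(-\tfrac12\sum_i\kappa_iY_{ii}\Big),\qquad Y=U^\top\Lambda^{-1}U . \tag{A.2}$$
This is the law in Proposition 2 with $x_k=-1/\lambda_k$.

The matrix $\Phi U$ is standard Gaussian and independent of $(\kappa,U)$. The matrices $\tilde W,\tilde Z,\tilde T$ are functions of $\kappa$ and $\Phi U$. Given $\kappa$, they are therefore independent of $U$.

### A.2 Two Integration by Parts Formulas

Fix a matrix $\Omega$ and let $g=e^{\varepsilon\Omega}$. The map $(X,\Phi)\mapsto(Xg^\top,\Phi g^{-1})$ leaves $D$ unchanged, so no derivative of $h$ will appear. It sends $K$ to $gKg^\top$ and $Z$ to $g^{-\top}Zg^{-1}$. Writing $\delta$ for the derivative at $\varepsilon=0$,
$$\delta K=\Omega K+K\Omega^\top,\qquad \delta Z=-\Omega^\top Z-Z\Omega .$$

Let $\mathcal O$ be a polynomial in the entries of $K$ and $Z$. Change variables in the expectation of the transformed $\mathcal O$, which produces the Jacobian factor $(\det g)^{P-N}$. Differentiating gives
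$$\mathbb E[\delta\mathcal O]=\mathbb E\Big[\mathcal O\,\operatorname{tr}\Omega\big(K\Lambda^{-1}-W+(P-N)I\big)\Big]. \tag{A.3}$$

Now hold $K$ fixed, and suppose $\Omega K+K\Omega^\top=0$ and $\operatorname{tr}\Omega=0$. Then $\Phi\mapsto\Phi g^{-1}$ alone preserves $\Phi K\Phi^\top$. The same argument gives
$$\mathbb E_\Phi[-\delta\mathcal O]=\mathbb E_\Phi[\mathcal O\operatorname{tr}\Omega W]. \tag{A.4}$$

### A.3 Removing the Inverse Covariance

Let $\Xi=ZGZKF$, so that $\mathcal S(F,G)=\mathbb E\operatorname{tr}(\Lambda^{-1}K\Xi)$. We have
$$\delta\Xi=-\Omega^\top\Xi-Z\Omega GZKF-ZG\Omega^\top ZKF+ZGZK\Omega^\top F .$$
Apply (A.3) with $\Omega=e_re_p^\top$ and $\mathcal O=\Xi_{pr}$, and sum over $p,r$. For any matrices $L,R$, the contraction rules are
$$\sum_{p,r}(L\Omega R)_{pr}=\operatorname{tr}(L^\top R),\qquad\sum_{p,r}(L\Omega^\top R)_{pr}=\operatorname{tr}L\operatorname{tr}R .$$
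They yield
$$\mathcal S(F,G)=\mathbb E\Big[\operatorname{tr}W\Xi-(P-N+M+1)\operatorname{tr}\Xi-\operatorname{tr}(ZG)\operatorname{tr}(ZKF)+\operatorname{tr}(ZKZG)\operatorname{tr}F\Big]. \tag{A.5}$$

For the rest of Appendix A, all matrices are written in the basis $U$ and tildes are dropped. Thus $K=\mathrm{diag}(\kappa)$, while $F,G,\Lambda,Q$ are symmetric matrices depending on $U$.

The integrand in (A.5) is bilinear in the entries of $F$ and $G$. Average it over $\Phi U$ with $(\kappa,U)$ fixed. Flipping the sign of a column of $\Phi U$ shows that a monomial survives only if each index occurs an even number of times. The surviving monomials are $F_{il}G_{il}$ and $F_{ii}G_{ll}$.

Those of the first kind, including $i=l$, are symmetric in $F$ and $G$ and cancel in (A.1). For $i\ne l$, the coefficient of $F_{ii}G_{ll}$ is
$$c_{il}=\mathbb E\Big[(KWZ)_{il}Z_{il}-(P-N+M+1)\kappa_iZ_{il}^2-\kappa_iZ_{ii}Z_{ll}+(ZKZ)_{ll}\,\Big|\,\kappa\Big]. \tag{A.6}$$
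Consequently
$$\mathcal S(F,G)-\mathcal S(G,F)=\sum_{i<l}\mathbb E\big[(c_{il}-c_{li})(F_{ii}G_{ll}-G_{ii}F_{ll})\big]. \tag{A.7}$$

### A.4 Isolating the Factor $P-N$

Fix $i\ne l$. For each $p\ne i$, take
$$\Omega=\kappa_ie_ie_p^\top-\kappa_pe_pe_i^\top,\qquad\mathcal O=Z_{pl}Z_{il}.$$
Then $\Omega K$ is antisymmetric, $\operatorname{tr}\Omega=0$, and $\operatorname{tr}\Omega W=(\kappa_i-\kappa_p)W_{ip}$. Direct differentiation gives
$$-\delta\mathcal O=\begin{cases}\kappa_iZ_{il}^2-\kappa_pZ_{pl}^2, & p\ne l,\\[2pt] 2\kappa_iZ_{il}^2+\kappa_iZ_{ii}Z_{ll}-\kappa_lZ_{ll}^2, & p=l.\end{cases}$$
Summing (A.4) over $p\ne i$, we obtain
$$\mathbb E\big[((KW-WK)Z)_{il}Z_{il}\mid\kappa\big]=\mathbb E\big[(M+1)\kappa_iZ_{il}^2+\kappa_iZ_{ii}Z_{ll}-(ZKZ)_{ll}\mid\kappa\big].$$
Substitution in (A.6) leaves
$$c_{il}=\mathbb E\big[(WKZ)_{il}Z_{il}-(P-N)\kappa_iZ_{il}^2\mid\kappa\big].$$

The matrix $WKZ$ is symmetric, since in the original basis it equals $\Phi^\top DD^\top h(DD^\top)\Phi$. The first term therefore cancels in $c_{il}-c_{li}$. Equations (A.1) and (A.7) now give
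$$\Delta=(P-N)\sum_{i<l}\mathbb E\Big[(\kappa_i-\kappa_l)\,\mathbb E[Z_{il}^2\mid\kappa]\,\big((\Lambda Q)_{ii}\Lambda_{ll}-\Lambda_{ii}(\Lambda Q)_{ll}\big)\Big]. \tag{A.8}$$

### A.5 Completing the Square

Let $\partial_{pr}$ be the infinitesimal rotation of the columns of $U$ given by $\partial_{pr}u_p=u_r$ and $\partial_{pr}u_r=-u_p$, with $\partial_{pp}=0$. On a fixed symmetric matrix written in the basis $U$, it acts by
$$\partial_{pr}F_{jk}=\delta_{pj}F_{rk}-\delta_{rj}F_{pk}+\delta_{pk}F_{jr}-\delta_{rk}F_{jp}.$$
Invariance of Haar measure and (A.2) imply, for smooth $\mathcal O(U)$,
$$\mathbb E[\partial_{pr}\mathcal O\mid\kappa]=(\kappa_p-\kappa_r)\,\mathbb E[Y_{pr}\mathcal O\mid\kappa]. \tag{A.9}$$

Take $\mathcal O=\Lambda_{ip}\Lambda_{rl}Q_{il}$ and sum over $p,r$. Since $Y=\Lambda^{-1}$, the integrand on the right becomes
$$\big(\Lambda(KY-YK)\Lambda\big)_{il}Q_{il}=(\kappa_l-\kappa_i)\Lambda_{il}Q_{il}.$$

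On the left, the derivatives of the two $\Lambda$ factors cancel, because
$$\sum_{p,r}(\partial_{pr}\Lambda_{ip})\Lambda_{rl}=M(\Lambda^2)_{il}-\Lambda_{il}\operatorname{tr}\Lambda=-\sum_{p,r}\Lambda_{ip}(\partial_{pr}\Lambda_{rl}).$$
The remaining term is
$$\sum_{p,r}\Lambda_{ip}\Lambda_{rl}\,\partial_{pr}Q_{il}=\Lambda_{ii}(\Lambda Q)_{ll}-\Lambda_{ll}(\Lambda Q)_{ii}+\Lambda_{il}(Q\Lambda-\Lambda Q)_{il}.$$
Since $Q$ and $\Lambda$ commute, we conclude that
$$\mathbb E\big[(\Lambda Q)_{ii}\Lambda_{ll}-\Lambda_{ii}(\Lambda Q)_{ll}\mid\kappa\big]=(\kappa_i-\kappa_l)\,\mathbb E[Q_{il}\Lambda_{il}\mid\kappa].$$

Insert this in (A.8). The identity $T_{il}-T_{li}=(\kappa_i-\kappa_l)Z_{il}$ and the conditional independence from Section A.1 give (4). ∎

## Appendix B. The Correlation Inequality

Fix $i\ne l$, and let $v_1,\dots,v_M$ be the rows of $U$. Define
$$\xi_k=v_k(i)\,v_k(l),\qquad\eta_m=\sum_{k\le m}\xi_k .$$
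We have $\eta_0=0$, and $\eta_M=0$ by orthogonality. Summation by parts gives
$$(U^\top FU)_{il}=\sum_{m=1}^{M-1}(F_{mm}-F_{m+1,m+1})\,\eta_m .$$
It therefore suffices to prove
$$\mathbb E[\eta_m\eta_n]\ge0\qquad\text{for all }m,n. \tag{B.1}$$
The left side is continuous in $(x,\kappa)$. We may thus assume that the $\kappa_i$ are distinct and prove (B.1) for almost every $x$.

### B.1 The HCIZ Law as the Endpoint of a Flow

Let $H_s=\mathrm{diag}(\kappa)+\mathcal B_s$. Here $\mathcal B_s$ is a symmetric matrix of independent Brownian motions, with variance $s$ off the diagonal and $2s$ on it.

The density of $H_1$ is proportional to $\exp(-\frac14\|H-\mathrm{diag}(\kappa)\|_F^2)$. Its ordered eigenvalues have a positive density on $\{x_1>\dots>x_M\}$. Given these eigenvalues, its eigenvectors $v_k$ have the law in Proposition 2, up to signs that do not affect $\eta$.

We use Theorem 2.3 of Bourgade and Yau (2017), with time rescaled. It states that the eigenvalues $x_1(s)>\dots>x_M(s)$ of $H_s$ almost surely never collide. It also states that, conditionally on their entire path, the eigenvectors may be taken to solve
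$$dv_j=\sum_{k\ne j}\frac{d\beta_{jk}}{x_j-x_k}\,v_k-\frac12\sum_{k\ne j}\frac{ds}{(x_j-x_k)^2}\,v_j ,$$
where $\beta_{jk}=\beta_{kj}$ are independent standard Brownian motions for $j<k$.

Fix an eigenvalue path on $[0,1]$. By Itô's formula, the generator of the eigenvector flow is
$$\mathcal G_s=\frac12\sum_{j<k}d_{jk}(s)\,\mathcal D_{jk}^2,\qquad d_{jk}=(x_j-x_k)^{-2},$$
where $\mathcal D_{jk}$ is the infinitesimal rotation with $\mathcal D_{jk}v_j=v_k$ and $\mathcal D_{jk}v_k=-v_j$. The rates $d_{jk}$ are continuous and bounded along the fixed path.

### B.2 The Flow Preserves Positivity

Put $\zeta_{jk}=v_j(i)v_k(l)+v_k(i)v_j(l)$. For $j<k$,
$$\mathcal D_{jk}\eta_m=\mathbf 1\{j\le m<k\}\,\zeta_{jk},\qquad\mathcal D_{jk}\zeta_{jk}=2(\xi_k-\xi_j).$$
Hence
$$\mathcal G_s\eta_m=\sum_{j\le m<k}d_{jk}(\xi_k-\xi_j)=\sum_n r^{(m)}_n\xi_n,\qquad r^{(m)}_n=\begin{cases}-\sum_{k>m}d_{nk}, & n\le m,\\[2pt] \ \ \sum_{j\le m}d_{jn}, & n>m.\end{cases}$$

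The rate $d_{jk}$ decreases as either index moves away from the other. So $r_n^{(m)}$ is decreasing in $n$ on each of the ranges $n\le m$ and $n>m$. Summation by parts gives
$$\mathcal G_s\eta_m=\sum_{n=1}^{M-1}\mathsf A_{mn}\eta_n,\qquad\mathsf A_{mn}=r^{(m)}_n-r^{(m)}_{n+1},$$
and every off-diagonal entry of $\mathsf A$ is nonnegative.

For a product, the generator has an additional term, which is a sum of squares:
$$\mathcal G_s(\eta_m\eta_n)=\eta_m\,\mathcal G_s\eta_n+\eta_n\,\mathcal G_s\eta_m+\sum_{j\le\min(m,n)}\ \sum_{k>\max(m,n)}d_{jk}\,\zeta_{jk}^2 .$$
Let $\Sigma_{mn}(s)$ be the expectation of $\eta_m\eta_n$ at time $s$, given the eigenvalue path. Then
$$\dot\Sigma=\mathsf A\Sigma+\Sigma\mathsf A^\top+\mathsf S,$$
where $\mathsf S(s)$ has nonnegative entries. Moreover $\Sigma(0)=0$, since the initial eigenvectors are coordinate vectors.

Choose $c$ so that $\mathsf A(s)+cI$ has nonnegative entries throughout $[0,1]$. Then $e^{2cs}\Sigma(s)$ solves a linear differential equation with nonnegative coefficients, nonnegative source and zero initial value. Picard iteration shows that all its entries are nonnegative. Averaging over eigenvalue paths conditionally on their endpoint $x$ proves (B.1). ∎

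## Appendix C. Proof of the Theorem

**Noiseless labels.** Equation (3) gives
$$\mathcal L(N,P)-\mathcal L(P,N)=\sum_{j<k}(q_j-q_k)\,\mathbb E\big[\Gamma_{kj}^2-\Gamma_{jk}^2\big].$$
Telescoping $q_j-q_k$ yields (5) for $\sigma=0$, with $J_m$ as in (6). In particular, $J_m$ is the loss difference when $Q$ is the projector onto the first $m$ coordinates.

For this $Q$, writing $\eta^{il}$ for the variables of Appendix B,
$$\tilde Q_{il}\tilde\Lambda_{il}=\sum_{n=1}^{M-1}(\lambda_n-\lambda_{n+1})\,\eta^{il}_m\eta^{il}_n .$$
Apply Proposition 1, the conditional independence in Section A.1, and (B.1). Dropping the nonnegative terms with $n\ne m$ gives
$$J_m\ge(P-N)(\lambda_m-\lambda_{m+1})\sum_{i<l}\mathbb E\Big[\mathbb E\big[(\tilde T_{il}-\tilde T_{li})^2\mid\kappa\big]\;\mathbb E\big[(\eta_m^{il})^2\mid\kappa\big]\Big].$$
The last conditional expectation is positive, because $\eta^{il}_m$ is a nonzero continuous function on $O(M)$ and the density (A.2) is positive. So $J_m>0$ unless $T$ is almost surely symmetric.

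If $T$ were almost surely symmetric, continuity would make it symmetric for every $(X,\Phi)$. Let $X$ and $\Phi$ each have a single nonzero row, equal to $u^\top$ and $v^\top$ respectively. Then
$$T=(u\cdot v)\,h\big((u\cdot v)^2\big)\,uv^\top .$$
Since $M\ge2$ and $h$ is continuous and not identically zero, we can choose nonparallel $u,v$ with a nonzero prefactor. This $T$ is not symmetric, so $J_m>0$.

**Label noise.** Noise adds $\sigma^2(1+V(N,P))$ to the loss, where
$$V(N,P)=\mathbb E\|X^\top D^\top h(DD^\top)\|_F^2 .$$
Thus (5) holds with $J_M=V(P,N)-V(N,P)$.

To find its sign, append a mode with eigenvalue $\varepsilon\in(0,\lambda_M)$ and take the noiseless target $w^\star=\varepsilon^{-1/2}e_{M+1}$. This target is rough, so the noiseless result applies to it. Its training labels are the new standard Gaussian column of $\Phi$. As $\varepsilon\to0$, the design matrix tends to the original $D$, which is independent of that column. By dominated convergence, the two losses tend to $1+V(N,P)$ and $1+V(P,N)$. Hence $J_M\ge0$. ∎

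## Appendix D. Ensembling and Bagging

Let $N=P$ and $\bar\Gamma=\frac1{EB}\sum_{e,e'}\Gamma(A_e,\Phi_{e'})$, with $e\le E$ and $e'\le B$. Exchanging the projections with the datasets transposes $\bar\Gamma$. As in (3),
$$\mathcal L_{E,B}-\mathcal L_{B,E}=\sum_{j,k}(q_k-q_j)\,\mathbb E\bar\Gamma_{jk}^2 .$$
Expand the square into pairs of members. There are four kinds.

- **Pairs sharing both matrices** contribute zero, since $\Gamma$ and $\Gamma^\top$ have the same law when $N=P$.
- **Pairs sharing neither** contribute zero, since $\mathbb E\Gamma$ is diagonal.
- **Pairs sharing only $A$** form a fraction $(B-1)/EB$. Sign flips of the columns of $\Phi U$ show that $\mathbb E[\tilde Z\mid\kappa]$ is diagonal, so $\bar T$ is symmetric. Since $\mathbb E[\Gamma\mid A]=(I-\bar T)\Lambda^{1/2}$, each such pair contributes
$$\chi=\sum_{j<k}(\lambda_j-\lambda_k)(q_j-q_k)\,\mathbb E\bar T_{jk}^2 .$$
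- **Pairs sharing only $\Phi$** form a fraction $(E-1)/EB$. By transposition, each contributes $-\chi$.

The total is $\chi\,(B-E)/EB$, which is (8). ∎
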